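\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\cj}{\mathsf{c}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Slow norm reduction in the Eberlein method]{Exponentially slow norm reduction in the Eberlein method under the serial pivot strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Eberlein method drives a matrix towards normality by similarity transformations that lower its Frobenius norm. We show that this can take exponentially long. Consider the complex method in exact arithmetic, under any pivot ordering weakly equivalent to the row-cyclic one. For every large $n$ we construct an $n\times n$ nilpotent matrix of rank one and norm one whose iterates tend to zero, but have norm at least $1-2^{-cn}$ during the first $2^{cn}$ sweeps. Here $c>0$ is an absolute constant.
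\end{abstract}

\maketitle

\section{Introduction}

A Jacobi-type method for a non-normal matrix has a task that the Hermitian Jacobi method does not have. It must bring the Frobenius norm down to the Euclidean norm of the vector of eigenvalues, and rotations alone cannot do that. The Eberlein method~\cite{Eber62} therefore iterates
\begin{equation}\label{process}
A^{(k+1)}=S_k^{-1}R_k^*A^{(k)}R_kS_k,\qquad A^{(0)}=A\in\C^{n\times n},
\end{equation}
where $R_k$ is a Jacobi rotation for the Hermitian part of $A^{(k)}$ and $S_k$ is a norm-reducing shear in the same plane. Progress towards normality is measured by $C(A)=AA^*-A^*A$.

Eberlein~\cite{Eber62} analysed a version in which the pivot pair and the rotation are selected from $C(A^{(k)})$. There every step lowers $\|A^{(k)}\|_F^2$ by at least a constant times $n^{-2}\|C(A^{(k)})\|_F^2/\|A^{(k)}\|_F^2$. Veseli\'c~\cite{Ves76} treated another version with a pivot search. For cyclic strategies, which need no search, convergence was established by Hari~\cite{Hari82} in the real serial case, and by Pupovci and Hari~\cite{PH} in the complex case for the orderings weakly equivalent to the row-cyclic one. Begovi\'c Kova\v{c} and Perkovi\'c~\cite[Theorem~4.4]{BP} showed that $C(A^{(k)})\to0$ under all generalized serial strategies, and later extended this to a block method~\cite{BPblock}. Their theorems give no bound on the number of sweeps. Ruhe~\cite{Ruhe} obtained asymptotic quadratic convergence for a related method. For coordinate descent on convex quadratics, which the norm reduction resembles, Sun and Ye~\cite{SY} showed that cyclic order can cost a polynomial factor. We know of no earlier superpolynomial lower bound for the norm reduction.

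Here we prove that the convergence to normality in~\cite{PH,BP} admits no polynomial, and even no subexponential, bound in $n$. Let $n$ be large and let the ordering be weakly equivalent to the row-cyclic one. Theorem~\ref{main} gives a complex matrix $A$, unitarily similar to $e_1e_2^T$, for which in exact arithmetic
$$\|A^{(k)}\|_F\geq1-2^{-cn}\quad\text{throughout the first }2^{cn}\text{ sweeps},$$
although $A^{(k)}\to0$. On the same matrix Eberlein's version with the search halves the norm in $O(n^2)$ steps. The effect is a non-Hermitian one: on Hermitian matrices $C$ vanishes and the shears are idle, and a Hermitian matrix of rank one is diagonalized in a single sweep.

In the example, almost all of the norm sits in two groups of coordinates. The rotations keep passing these groups on to new indices, so that the two never meet in a pivot pair. Only their exponentially small tails meet, and the shears acting on the tails regenerate exactly the rotation angles that keep the groups apart. We construct this regime approximately and then show that a true orbit follows it. Several tools are borrowed. Complex orthogonal transformations of complex symmetric matrices appear in~\cite{Eber71}. Our picture of the serial orderings is their known equivalence with the odd--even ordering, see~\cite{LP}. The last step is a shadowing argument~\cite{Palmer}, and its linear part follows the analysis of boundary value problems on long intervals in~\cite{SS}.

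Section~\ref{sec:method} reduces the method on symmetric rank-one matrices to a scalar rule, and Section~\ref{sec:strategies} arranges the steps in a chain. Stationary solutions for the parts of the chain are found in Section~\ref{sec:stat}, and the linearized chain is inverted in Section~\ref{sec:lin}. The lower bound is proved in Section~\ref{sec:main}.

\section{The Eberlein method}\label{sec:method}

\subsection{The complex method}
We use the method as stated in~\cite{BP} and write $\imath=\sqrt{-1}$. The matrices $R_k$ and $S_k$ agree with the identity outside the pivot plane $(p,q)$, where they equal
$$\begin{bmatrix}\cos\varphi&-e^{\imath\alpha}\sin\varphi\\ e^{-\imath\alpha}\sin\varphi&\cos\varphi\end{bmatrix},\qquad
\begin{bmatrix}\cosh\psi&-\imath e^{\imath\beta}\sinh\psi\\ \imath e^{-\imath\beta}\sinh\psi&\cosh\psi\end{bmatrix}.$$
If $(b_{ij})$ is the Hermitian part of $A^{(k)}$, then $\alpha=\arg b_{pq}$, $\tan2\varphi=2|b_{pq}|/(b_{pp}-b_{qq})$ and $|\varphi|\leq\pi/4$. If $(\tilde a_{ij})=R_k^*A^{(k)}R_k$ and $(\tilde c_{ij})=C(R_k^*A^{(k)}R_k)$, then
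\begin{equation}\label{shear}
\tan\beta=-\frac{\Re\tilde c_{pq}}{\Im\tilde c_{pq}},\qquad
\tanh\psi=\frac{\Im(\xi_{pq}\overline{d_{pq}})-h_{pq}/2}{g_{pq}+2(|\xi_{pq}|^2+|d_{pq}|^2)},
\end{equation}
where, with sums over $i\neq p,q$,
\begin{gather*}
d_{pq}=\tilde a_{pp}-\tilde a_{qq},\qquad
\xi_{pq}=(\tilde a_{pq}+\tilde a_{qp})\cos\beta-\imath(\tilde a_{pq}-\tilde a_{qp})\sin\beta,\\
g_{pq}=\sum\big(|\tilde a_{ip}|^2+|\tilde a_{pi}|^2+|\tilde a_{iq}|^2+|\tilde a_{qi}|^2\big),\\
h_{pq}=2\Im\Big(e^{-\imath\beta}\sum\big(\tilde a_{pi}\overline{\tilde a_{qi}}-\overline{\tilde a_{ip}}\tilde a_{iq}\big)\Big).
\end{gather*}
As usual, $R_k=I$ if $b_{pq}=0$, and $S_k=I$ if $\tilde c_{pq}=0$. A sweep consists of $N=n(n-1)/2$ steps.

\subsection{Symmetric matrices of rank one}
For $w,w'\in\C$ with $\Im w<\Im w'$ put
\begin{gather*}
s=X+\imath Y=w+w',\qquad M=|w|+|w'|,\qquad G=M-X,\\
H=\sqrt{G(G+2X)},\qquad d=\frac YH,\qquad d_\pm=\frac{1\pm d}2,\qquad u=\frac{H^2}{M^2}.
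\end{gather*}
For $0<\vartheta\leq1$ define $\Gamma_\vartheta(w,w')=(\hat w,s-\hat w)$, where
\begin{equation}\label{gate}
\hat w=d_-\,\frac{X(1-\vartheta^2d_+^2u)+\imath H(2\vartheta d_+-1-\vartheta^2d_+^2u)}{1-\vartheta^2d_-d_+u}.
\end{equation}

\begin{Proposition}\label{prop:step}
Let $A^{(k)}=-\imath xx^T$, $w_j=x_j^2$ and $W=\|A^{(k)}\|_F=\sum_j|w_j|$, and suppose that $\Im w_p\neq\Im w_q$. Then $A^{(k+1)}$ has the same form, and only $w_p$ and $w_q$ change. If $\Im w_p<\Im w_q$, their new values are $\Gamma_\vartheta(w_p,w_q)$ with
\begin{equation}\label{theta}
\vartheta=\Big(1+\frac{M^2-|s|^2}{MW}\Big)^{-1}.
\end{equation}
The update commutes with exchanging the two numbers, with conjugating both, and with negating both.
\end{Proposition}

\begin{proof}
The Hermitian part $\Im(xx^T)$ is real, so $R_k$ is real and takes $x$ to $\tilde x=R_k^Tx$. The rotation preserves $s$, $M$, $W$ and the order of $b_{pp},b_{qq}$, and it makes $\tilde x_p\tilde x_q$ real. Thus $\tilde x_p^2$ and $\tilde x_q^2$ have opposite arguments. If $\Im w_p<\Im w_q$, this forces
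$$\tilde x_p^2=d_-(X-\imath H),\qquad\tilde x_q^2=d_+(X+\imath H).$$
Let $\kappa=2\Im(\tilde x_p\overline{\tilde x_q})$. Then $\kappa^2=M^2-|s|^2=4d_-d_+H^2$ and $\kappa\tilde x_p\tilde x_q=-2d_-d_+MH$. Since $\tilde c_{pq}=\imath W\kappa$, we may take $\beta=0$; the choice $\beta=\pi$ gives the same $S_k$. Hence $S_k^{-1}=S_k^T$. In~\eqref{shear} we have
\begin{gather*}
g_{pq}=2M(W-M),\qquad h_{pq}=2(W-M)\kappa,\\
\Im(\xi_{pq}\overline{d_{pq}})=-M\kappa,\qquad|\xi_{pq}|^2+|d_{pq}|^2=M^2+\kappa^2,
\end{gather*}
so $\tanh\psi=-\vartheta\kappa/(2M)$. Squaring the new coordinate $\tilde x_p\cosh\psi+\imath\tilde x_q\sinh\psi$ gives~\eqref{gate}. This description of the two transformations is invariant under $p\leftrightarrow q$, $x\mapsto\bar x$ and $x\mapsto\imath x$, which gives the symmetries.
\end{proof}

For $\vartheta=1$ and $Y\neq0$, formula~\eqref{gate} reads $\hat w=PX+\imath QY$, where
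\begin{equation}\label{PQ}
P=d_--dv,\qquad Q=d_--\frac{1+d^2}{2d}\,v,\qquad v=\frac{d_-d_+u}{1-d_-d_+u}.
\end{equation}
It also gives
\begin{equation}\label{third}
\Gamma_1(\overline U,-\overline U)=(-\imath|U|/3,\ \imath|U|/3),\qquad\Im U>0.
\end{equation}

\section{Serial pivot strategies}\label{sec:strategies}

Two cyclic orderings are \emph{weakly equivalent} if they are connected by cyclic shifts and by transpositions of adjacent disjoint pairs. Fix an ordering weakly equivalent to the row-cyclic one. The column-cyclic ordering is an example, and all these orderings are generalized serial in the sense of~\cite{BP}. Until the end of the proof of Theorem~\ref{main} we take $n=2m$.

Repeat the ordering periodically in both directions. For each step and each of its two indices, draw an arrow to the next step containing that index. Weak equivalence does not change this graph, so we describe it for the row-cyclic ordering. Label the step $(p,q)$ by $(p+rn,q+rn)$ in sweep $2r$, and by $(q+rn,p+rn+n)$ in sweep $2r+1$. The labels are all integer pairs $(\mu,\nu)$ with $0<\nu-\mu<n$. The index $\mu\bmod n$ proceeds to $(\mu,\nu+1)$, and the index $\nu\bmod n$ proceeds to $(\mu+1,\nu)$. When one of these is not a label, that index proceeds to $(\mu+1,\nu+1)$.

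Rename the step as $(j,t)^+=(\nu-\mu,\mu)$ if $\nu-\mu\leq m$, and as $(j,t)^-=(n-\nu+\mu,\nu-m)$ if $\nu-\mu\geq m$. We obtain two identical halves which share the \emph{central} steps $j=m$. The graph is invariant under translation of the time $t$. Each arrow carries the current number $w$ of its index. With $\cj$ denoting complex conjugation, we write these numbers as
$$\begin{array}{ll}
\pm\cj^{\,j+t}U_j^\pm(t)&\text{on }(j,t)^\pm\to(j+1,t)^\pm,\\[2pt]
\pm\cj^{\,j+t}V_j^\pm(t)&\text{on }(j+1,t-1)^\pm\to(j,t)^\pm,\\[2pt]
\pm\cj^{\,t}V_0^\pm(t)&\text{on }(1,t-1)^\pm\to(1,t)^\pm,
\end{array}$$
where $1\leq j<m$. As long as all $U$ and $V$ have positive imaginary parts, Proposition~\ref{prop:step} turns the method into the \emph{chain equations}
\begin{equation}\label{chain}
\begin{aligned}
U_0^\pm(t)&=V_0^\pm(t),\\
\big(U_j^\pm(t),V_{j-1}^\pm(t+1)\big)&=\Gamma_\vartheta\big(\overline{U_{j-1}^\pm(t)},V_j^\pm(t)\big),\qquad1\leq j<m,\\
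\big(-V_{m-1}^-(t+1),V_{m-1}^+(t+1)\big)&=\Gamma_\vartheta\big(\overline{U_{m-1}^+(t)},-\overline{U_{m-1}^-(t)}\big).
\end{aligned}
\end{equation}
Each step has its own $\vartheta$, and the particular ordering enters only through these numbers. We call the end $j=0$ the \emph{wall}.

The arrows that carry $U_j^\pm$ and $V_j^\pm$, for a fixed $j$ and a fixed sign, form a two-sided infinite directed path, which we call a \emph{link}. At any moment, each of the $n$ links contains an arrow from a past step to a future one, and there are only $n$ such arrows. Hence \emph{the current numbers $w_1,\ldots,w_n$ consist of one value from each link}. Finally, $\Gamma_\vartheta$ preserves the sum of its arguments. Therefore
\begin{equation}\label{trace}
\Theta(t)=\sum_{j=0}^{m-1}\cj^{\,j+t}\big(V_j^+(t)-V_j^-(t)\big)
\end{equation}
is conserved by~\eqref{chain}, and also by any linearization of~\eqref{chain}.

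\section{Stationary solutions}\label{sec:stat}

We look for values that depend neither on $t$ nor on the sign, with $\vartheta=1$. From now on we write $U=a+\imath g$, $V=b+\imath h$ and $\eta=g/h$. For a step with inputs $(a-\imath g,b+\imath h)$ we put $f=b/X$ and $\sigma=g/Y$. Let $\phi=(1+\sqrt5)/2$.

\subsection{The wall profile}
Write the inputs of a step as $\rho(a-\imath\varepsilon g)$ and $\rho(b+\imath\varepsilon h)$, with $a,b,g,h>0$, and scale the outputs in the same way. We have
$$G=\rho\varepsilon^2\Big(\frac{g^2}{a+\sqrt{a^2+\varepsilon^2g^2}}+\frac{h^2}{b+\sqrt{b^2+\varepsilon^2h^2}}\Big).$$
So the scaled outputs do not depend on $\rho$, and they are \emph{smooth in $(a,b,g,h,\varepsilon,\vartheta)$, including at $\varepsilon=0$}. The case $\varepsilon=0$, $\vartheta=1$ will be called the \emph{flat step}. For it,
\begin{equation}\label{flat}
P=Q=d_-,\qquad d^{-2}=D(f,\sigma):=\frac{(1+\sigma)^2}f+\frac{\sigma^2}{1-f}.
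\end{equation}
For $f\leq1/2$ and $\sigma>0$, the function $D$ decreases in $f$ and increases in $\sigma$. From $D(d_-,\sigma)=1+(\sigma+d_+)^2/(d_-d_+)$ and $d^{-2}=1+4d_-d_+/d^2$ we get, for $\eta>0$ and $0<d<1$,
\begin{equation}\label{golden}
d^{-2}=D(d_-,d_+\eta)\iff d=\frac1{2+\eta},\quad\text{and then}\quad\frac{d_-}{1+d_+\eta}=\frac1{4+\eta}.
\end{equation}
Start from $a_0=b_0=g_0=h_0=1$ and define, with $d=1/(2+\eta_{j-1})$,
$$a_j=b_j=\frac{d_-}{d_+}a_{j-1},\qquad h_j=\Big(\frac1{d_+}+\eta_{j-1}\Big)h_{j-1},\qquad\eta_j=\frac1{4+\eta_{j-1}}.$$
By~\eqref{golden}, this \emph{wall profile} solves the first two equations of~\eqref{chain} with flat steps. We have $a_j\leq2^{-j}$ and $\eta_j\to\phi^{-3}$, $d\to1/\sqrt5$, while $a_j\phi^{2j}$ and $h_j\phi^{-j}$ have positive limits. All these limits are approached exponentially fast.

\subsection{The central profile}
In this subsection we number the links from the centre, by $i=m-1-j$, and let $i$ run to infinity. By~\eqref{third} the stationary equations are
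\begin{equation}\label{stat}
V_0=\imath|U_0|/3,\qquad(U_i,V_{i+1})=\Gamma_1(\overline{U_{i+1}},V_i),\quad i\geq0.
\end{equation}
The quantities of the $i$th step get the subscript $i$. The decimal intervals below come from inserting endpoints into the stated formulas and rounding outwards.

\begin{Proposition}\label{prop:centre}
The equations~\eqref{stat} have a solution with $a_i=b_i+1$, $g_i,h_i>0$, and parameters in the following intervals.
{\small$$\begin{array}{c|ccc}
&i=0&i=1&i\geq2\\\hline
P_i&[0.384,0.388]&[0.303,0.322]&[0.255,0.31]\\
Q_i&[0.254,0.265]&[0.303,0.322]&[0.255,0.31]\\
\sigma_i&[0.187,0.211]&[0.143,0.189]&[0.145,0.202]\\\hline
f_i&0&[0.1854,0.1984]&[0.215,0.31]\\
d_i&[0.2023,0.2081]&[0.36,0.39]&[0.38,0.486]
\end{array}$$}%
Moreover, $\eta_i\to\phi^{-3}$, and $a_i\phi^{-2i}$ and $h_i\phi^i$ have positive limits. The convergence is exponential.
\end{Proposition}

\begin{proof}
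Take any sequence $(P_i,Q_i,\sigma_i)_{i\geq0}$ in the listed intervals. Put $b_0=0$, $\eta_0=Q_0/(1+\sigma_0)$, $h_0=(9-\eta_0^2)^{-1/2}$, $g_0=\eta_0h_0$, and
\begin{gather*}
a_i=b_i+1,\qquad X_i=a_i/P_i,\qquad b_{i+1}=(1-P_i)X_i,\\
Y_i=h_i/(1+\sigma_i),\qquad h_{i+1}=(1-Q_i)Y_i,\qquad g_{i+1}=\sigma_iY_i.
\end{gather*}
Then $\overline{U_{i+1}}+V_i=X_i+\imath Y_i$. Let $P_i',Q_i'$ be given by~\eqref{PQ} for these two inputs, and let $\sigma_i'=(1-Q_i)Q_{i+1}/(1+\sigma_{i+1})$. A fixed point of this map solves~\eqref{stat}. The map is continuous in the product topology. By the Schauder--Tychonoff theorem it suffices to show that it preserves the intervals. For $\sigma_i'$ this is immediate.

For $i=0$ we find $h_0\in[0.3341,0.3343]$ and $g_1\leq0.0583$. Also $G=h_0+|U_1|-a_1$, where $|U_1|-a_1\leq g_1^2/(2a_1)\leq0.00066$. Successively,
\begin{equation}\label{box0}
\begin{gathered}
X=a_1\in[2.577,2.605],\quad Y\in[0.2758,0.2817],\quad G\in[0.334,0.335],\\
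H\in[1.3538,1.363],\quad d\in[0.2023,0.2081],\\
u\in[0.214,0.217],\quad v\in[0.0539,0.0549].
\end{gathered}
\end{equation}
Thus $P_0'=\frac12-d(\frac12+v)\in[0.3845,0.388]$ and $Q_0'=P_0'-2d_-d_+v/d\in[0.2543,0.2642]$.

For $i\geq1$ we have $f_i=P_ib_i/a_i$. Here $b_1/a_1=1-P_0$, $b_2\geq5.42$, $b_3\geq14.28$, and $b_{i+1}\geq2.22b_i$ from there on. This gives the listed intervals for $f_i$. The ratios $\theta_i=h_i/b_i$ satisfy $\theta_1\leq0.1333$ and $\theta_{i+1}\leq\theta_i/3$. Hence
\begin{equation}\label{sums}
1/b_1\leq0.635,\qquad\sum_{i\geq2}1/b_i\leq0.312,\qquad\sum_{i\geq1}\theta_i^2\leq0.02.
\end{equation}
Furthermore $g_{i+1}/a_{i+1}\leq0.08\theta_i$, so $u\leq2G/X\leq0.315\theta_i^2$. The number $d^{-2}=G(G+2X)/Y^2$ arises from $D(f,\sigma)$ by multiplying each of the two terms by a factor in $[1-\theta_i^2/4,1]$ and the sum by $1+G/(2X)$. So $d^{-2}/D(f,\sigma)\in[0.995,1.002]$. As $D\in[6.61,7.67]$ for $i=1$ and $D\in[4.259,6.773]$ for $i\geq2$, we obtain the listed intervals for $d_i$. Now $v\leq0.07\theta_i^2$, and~\eqref{PQ} gives $P_i',Q_i'\in[d_--0.002,d_-]$, as required.

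At the fixed point $1/b_i$ and $\theta_i$ are $O(2^{-i})$. Hence $f_i$, $P_i$ and $Q_i$ equal $d_-+O(2^{-i})$, and~\eqref{golden} gives $\eta_i=1/(4+\eta_{i+1})+O(2^{-i})$. This recursion contracts as $i$ decreases, so $\eta_i=\phi^{-3}+O(2^{-i})$. It follows that $a_{i+1}/a_i=\phi^2+O(2^{-i})$ and $h_{i+1}/h_i=\phi^{-1}+O(2^{-i})$.
\end{proof}

We fix one such solution and call it the \emph{central profile}. We need to know that it is nondegenerate. Denote first variations by $\delta a$, and relative ones by $\dot a=\delta a/a$. A variation of the two halves splits into an even and an odd part with respect to the sign $\pm$. For time-independent variations the central step imposes, respectively,
\begin{align}
\delta b_0&=0,&9h_0\,\delta h_0&=\delta a_0+g_0\,\delta g_0,\label{even}\\
\delta b_0&=\delta a_0,&\delta h_0&=-\delta g_0.\label{odd}
\end{align}
The first pair follows from~\eqref{third}, and the second from the preservation of the sum.

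\begin{Proposition}\label{prop:nondeg}
Consider a solution of the linearized steps $i\geq0$ of~\eqref{stat} that satisfies~\eqref{even} or~\eqref{odd}. If $(\dot a_i,\dot g_i,\dot b_i,\dot h_i)\to(x_\infty,y_\infty,x_\infty,y_\infty)$ with $|y_\infty|\leq0.3|x_\infty|$, then the solution is zero.
\end{Proposition}

\begin{proof}
The difference $\delta a_i-\delta b_i$ does not depend on $i$. In (i) and (ii) we assume that it is zero and that the limit exists, but we do not use the inequality between $x_\infty$ and $y_\infty$.

(i) \emph{The steps $i\geq1$.} Let $\Lambda$ be the supremum of $|\dot a_i|,|\dot g_i|,|\dot b_i|,|\dot h_i|$ over $i\geq1$, and put
$$\Lambda_1=\max(|\dot a_1|,|\dot h_1|),\qquad\pi_i=\max(|\dot P_i|,|\dot Q_i|),\qquad\calS=\sum_{i\geq1}\pi_i.$$
Differentiating the recursions in the previous proof gives $\dot a_i=(b_i/a_i)\dot b_i$ and
\begin{equation}\label{rel}
\dot b_{i+1}=\dot a_i-\frac{\dot P_i}{1-P_i},\qquad\dot f_i=\dot P_i+\frac{\dot a_i}{b_i},\qquad\dot\sigma_i=\dot\eta_{i+1}-\frac{Q_i\dot Q_i}{1-Q_i}.
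\end{equation}
From $\eta_i=Q_i/(1+\sigma_i)$ and $h_{i+1}/h_i=(1-Q_i)/(1+\sigma_i)$ we then get
$$|\dot\eta_i|\leq1.08\pi_i+0.17|\dot\eta_{i+1}|,\qquad|\dot h_{i+1}-\dot h_i|\leq0.416\pi_i+0.17|\dot\eta_{i+1}|.$$
Consequently
\begin{equation}\label{conseq}
\begin{gathered}
|\dot a_i|\leq\Lambda_1+1.475\calS,\qquad|\dot\eta_i|\leq1.08\calS,\qquad\textstyle\sum_{i\geq1}|\dot\eta_i|\leq1.302\calS,\\
|\dot h_i-\dot h_1|\leq0.64\calS,\qquad\Lambda\leq\max(1.64\Lambda_1,\ \Lambda_1+1.72\calS).
\end{gathered}
\end{equation}

Fix $i$ and write $G=G_1+G_2$, where $G_1=|V_i|-b_i$ and $G_2=|U_{i+1}|-a_{i+1}$. Then
$$\dot G_1=2\dot h_i-\dot b_i-(1-b_i/|V_i|)(\dot h_i-\dot b_i),$$
and the last term has modulus at most $\theta_i^2\Lambda$. The same holds for $G_2$. Also $\gamma:=G_2/G\leq0.013$ and $2\dot H=\dot G+\dot X+(\dot G-\dot X)G/(G+2X)$. It follows that $|\dot u|\leq|\dot G-\dot X|\leq4\Lambda$ and
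$$|\dot d-c_f\dot f+c_\sigma\dot\sigma|\leq0.66\theta_i^2\Lambda,$$
where
$$c_f=\frac12\Big(1-\frac\gamma{1-f}\Big)\in[0.49,0.5],\qquad c_\sigma=\frac{\sigma+\gamma}{1+\sigma}\in[0,0.18].$$
Next, $\dot v=(1+v)(\dot u-2d^2\dot d/(1-d^2))$ and $v\leq0.07\theta_i^2$. So~\eqref{PQ} gives
$$|\dot P+k_P\dot d|\leq1.8\theta_i^2\Lambda,\qquad|\dot Q+k_Q\dot d|\leq1.8\theta_i^2\Lambda,$$
with real $k_P,k_Q$ within $0.01$ of $d/(1-d)$. Insert~\eqref{rel} into the estimate for $\dot d$ and collect the terms with $\dot d$, which all have the same sign. We obtain
$$(1+0.49k_P)|\dot d|\leq0.5|\dot a_i|/b_i+0.18|\dot\eta_{i+1}|+1.8\theta_i^2\Lambda.$$
The ratio $\max(k_P,k_Q)/(1+0.49k_P)$ is at most $0.5$ for $i=1$, and at most $0.66$ for $i\geq2$. Therefore
$$\pi_i\leq\omega_i|\dot a_i|/b_i+0.12|\dot\eta_{i+1}|+3\theta_i^2\Lambda,$$
where $\omega_1=0.25$ and $\omega_i=0.33$ for $i\geq2$. Together with the recursion for $|\dot\eta_i|$, this shows that the bounded sequences $\dot\eta_i$ and $\pi_i$ decay geometrically. Summing and using~\eqref{sums} and~\eqref{conseq}, we get $\calS\leq0.262\Lambda_1+0.309\calS+0.06\Lambda$. Hence
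\begin{equation}\label{tail}
\begin{gathered}
\calS\leq0.55\Lambda_1,\qquad|\dot g_1-\dot h_1|\leq0.6\Lambda_1,\\
|x_\infty|\leq1.82\Lambda_1,\qquad|y_\infty-\dot h_1|\leq0.352\Lambda_1.
\end{gathered}
\end{equation}
In particular, $\Lambda_1=0$ implies $\Lambda=0$.

(ii) \emph{The step $i=0$.} Here $h_1\in[0.202,0.211]$, $g_1\leq0.059$, $|\delta G_2|\leq0.003\Lambda_1$, and
\begin{equation}\label{step0}
\begin{gathered}
\delta X=\delta a_1+\delta b_0,\qquad\delta Y=\delta g_0+\delta h_1=\delta h_0-\delta g_1,\\
\delta G=\delta h_0-\delta b_0+\delta G_2.
\end{gathered}
\end{equation}
Since $v/(1+v)=(1-|s|^2/M^2)/4$, differentiation of~\eqref{PQ} gives
\begin{align*}
\delta d&=\delta Y/H-d\,(G\,\delta X+M\,\delta G)/H^2,\\
\delta v&=(1+v)^2\big(|s|^2\delta G-(XG-Y^2)\delta X-MY\delta Y\big)/(2M^3),\\
\delta a_0&=P\,\delta X-X(\tfrac12+v)\,\delta d-Xd\,\delta v,\\
\delta g_0&=Q\,\delta Y+\tfrac12Y\big(v(1-d^2)/d^2-1\big)\delta d-\tfrac12H(1+d^2)\,\delta v.
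\end{align*}
By~\eqref{box0}, this means that
\begin{equation}\label{pq}
\delta a_0=p_X\delta X+p_G\delta G+p_Y\delta Y,\qquad\delta g_0=q_X\delta X+q_G\delta G+q_Y\delta Y,
\end{equation}
with
$$\begin{array}{lll}
p_X\in[0.44,0.46],&p_G\in[0.36,0.41],&p_Y\in[-1.06,-1.03],\\
q_X\in[0.010,0.012],&q_G\in[-0.124,-0.111],&q_Y\in[0.28,0.31].
\end{array}$$

(iii) \emph{The odd case.} By~\eqref{odd}, parts (i) and (ii) apply. The hypothesis and~\eqref{tail} give $|\dot h_1|\leq0.9\Lambda_1$. Thus $|\dot a_1|=\Lambda_1$ and $|\dot g_1|\leq1.5\Lambda_1$. Eliminate $\delta a_0$ from~\eqref{pq} with the multiplier $\mu=(q_X-q_G)/(1-p_X+p_G)\in[0.124,0.152]$. The result is
$$(q_X+\mu p_X)\delta a_1+(q_G+\mu p_G)\delta G_2=(1+q_G+\mu p_G)\delta g_0-(q_Y+\mu p_Y)\delta Y.$$
By~\eqref{step0}, $2\delta g_0=-\delta h_1-\delta g_1$ and $2\delta Y=\delta h_1-\delta g_1$. Therefore
$$0.164\Lambda_1\leq0.064|\delta a_1|\leq0.57|\delta h_1|+0.42|\delta g_1|+0.001\Lambda_1\leq0.147\Lambda_1.$$
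So $\Lambda_1=0$, and then~\eqref{step0} and~\eqref{pq} show that the variation also vanishes at $i=0$.

(iv) \emph{The even case.} By homogeneity the profile itself solves the linearized steps and~\eqref{even}. Subtract a multiple of it so that $\delta a_0=\delta b_0=0$. Then (i) and (ii) apply to the difference, and $|\delta h_0|\leq0.025|\delta g_0|$. From $|\delta h_1|\leq0.211\Lambda_1$, $|\delta g_1|\leq0.095\Lambda_1$ and~\eqref{step0} we get
$$|\delta h_0|\leq0.008\Lambda_1,\qquad|\delta G|\leq0.011\Lambda_1,\qquad|\delta Y|\leq0.103\Lambda_1.$$
The first equation of~\eqref{pq} gives $|\delta a_1|=|\delta X|\leq0.26\Lambda_1$. The second gives $|\delta h_1|=|\delta Y-\delta g_0|\leq0.08\Lambda_1$. Hence $\Lambda_1\leq0.4\Lambda_1$, and the difference vanishes. The original variation is thus a multiple of the profile. It has $x_\infty=y_\infty$, so the multiple is zero.
\end{proof}

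\section{The linearized chain}\label{sec:lin}

Below, $K$ denotes constants independent of $m$. We glue the two profiles at $J=\lfloor m/2\rfloor$. For $j\leq J$, let $U_j^*,V_j^*$ be the wall profile with imaginary parts multiplied by $\varepsilon$. For $j>J$, let them be $\rho$ times the central profile at $i=m-1-j$. Choose $\rho$ and $\varepsilon$ so that the two definitions of $V_J^*$ agree. Then $\rho\asymp\phi^{-2m}$ and $\varepsilon\asymp\phi^{-3m}$. On link $j$ the real parts are of order $\phi^{-2j}$, except for $\Re V^*_{m-1}=0$, and the imaginary parts are of order $\phi^{j-3m}$.

Let $\xi(t)\in\R^{8m}$ list the real and imaginary parts of $U_j^\pm(t)-U_j^*$ and $V_j^\pm(t)-V_j^*$. Each is divided by the corresponding part of the glued profile, or by $\rho$ in the one case where that part is zero. Scale the equations~\eqref{chain} in the same way, and use the maximum norm. By the smoothness noted in Section~\ref{sec:stat}, the scaled steps have uniformly bounded first and second derivatives. For $j\leq J$ they differ from flat steps by exponentially small terms, and the mismatch at $J$ is exponentially small too. So, for small $\xi$, the chain equations become
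\begin{equation}\label{lin}
\begin{gathered}
\calL_0\xi(t)+\calL_1\xi(t+1)=\mathcal N(t),\\
\|\mathcal N(t)\|\leq K\big(2^{-c_0m}+\max|1-\vartheta|+\|\xi(t)\|^2\big).
\end{gathered}
\end{equation}
Here $c_0\in(0,1)$ is fixed, the left-hand side is the exact linearization at $\xi=0$, $\vartheta=1$, and $\mathcal N(t)$ is continuous in $\xi(t)$ and the numbers $\vartheta$.

Consider variations proportional to $z^t$, and let $\xi_j=(\dot a_j,\dot g_j,\dot b_j,\dot h_j)\in\C^4$. A linearized flat step with $f=d_-$ can be solved in the form $\xi_j=\Pi_j(z)\xi_{j-1}$, with $\Pi_j$ polynomial in $z$. Indeed, $\xi_{j-1}=0$ implies $\dot X=\dot Y=(d_-/d_+)\dot d_-$, $\dot f=\dot d_-$ and $\dot\sigma=-\dot Y$. By the monotonicity of $D$, the variation $\dot d$ is then a positive multiple of $\dot d_-$. It is also a negative multiple, so $\xi_j=0$.

Thus the transfer matrices $\Pi_j(z)$ exist along the wall profile, and they converge exponentially to a limit $\Pi(z)$. They also exist along the central profile for $i\geq i_0$, with $i_0$ fixed, and converge exponentially to the same limit as $i\to\infty$.

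\begin{Proposition}\label{prop:bulk}
For $|z|=1$, $z\neq1$, the matrix $\Pi(z)$ has two eigenvalues $\lambda_1,\lambda_2$ inside and two eigenvalues $\lambda_3,\lambda_4$ outside the unit circle. They extend analytically to a disc about $z=1$, together with a basis of eigenvectors $\mathbf e_1,\ldots,\mathbf e_4$. At $z=1$ they equal $-\phi^{-6},1,1,\phi^2$, and $\lambda_2'(1)\neq\lambda_3'(1)$. Moreover, $\mathbf e_l(1)=(1,y_l,1,y_l)$ for $l=2,3$, with $|y_3|<0.3$.
\end{Proposition}

\begin{proof}
In the limit $d_+=\phi/\sqrt5$ and $\sigma=\phi^{-2}/\sqrt5$, and the first term of $D$ has relative weight $\nu=\phi^5/(5\sqrt5)$. Put $\omega=\dot d/2$. The relative variations of the two outputs of a step are $(\dot X-\phi\omega,\dot Y-\phi\omega)$ and $(\dot X+\omega/\phi,\dot Y+\omega/\phi)$. For a solution proportional to $z^t\lambda^j$, those of the inputs are $L=1/\lambda$ and $R=\lambda/z$ times these. The definitions of $X,Y$ and~\eqref{flat} give
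\begin{equation}\label{bulk}
\begin{aligned}
(\sqrt5-\phi L-\phi^{-1}R)\dot X&=(\phi^{-2}R-\phi^2L)\omega,\\
(\sqrt5-\phi^2R+\phi^{-2}L)\dot Y&=(\phi R+\phi^{-1}L)\omega,\\
\big(4+\nu\phi^{-1}R-(1-\nu)\phi L\big)\omega&=\big(1-\nu R-(1-\nu)L\big)(2\dot Y-\dot X).
\end{aligned}
\end{equation}
The determinant of this system is a constant multiple of
\begin{align*}
\Delta={}&2\phi^2R^2-(10\phi+3\phi^{-1}+\sqrt5\phi^2RL)R+5\sqrt5+9\sqrt5RL\\
&-(10\phi^{-1}+3\phi+\sqrt5\phi^{-2}RL)L-2\phi^{-2}L^2.
\end{align*}
The roots of the quartic $\lambda^2\Delta$ are the eigenvalues of $\Pi(z)$. At $z=1$ they are as stated. With $R=(1+\alpha)/(1-\alpha)$ and $L=(1+\beta)/(1-\beta)$, the equation $\Delta=0$ becomes
\begin{equation}\label{cayley}
\phi^{-1}\alpha^2-3\sqrt5\alpha\beta+\phi\beta^2+\alpha\beta(c_+\alpha+c_-\beta)-8\sqrt5\alpha^2\beta^2=0,
\end{equation}
where $c_\pm=5\sqrt5\pm6>0$.

Suppose that $|z|=|\lambda|=1$, so that $\alpha=\imath x$ and $\beta=\imath y$ with real $x,y$. The imaginary part of~\eqref{cayley} forces $xy\leq0$, and then the real part forces $x=y=0$. The cases $\alpha=\infty$ and $\beta=\infty$ do not occur, because the coefficients of $\alpha^2$ and of $\beta^2$ are quadratics without imaginary zeros. So there is no eigenvalue on the unit circle unless $z=1$.

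Near the origin, \eqref{cayley} has two analytic branches $\alpha=\chi\zeta+\chi_1\zeta^2+\cdots$, where $\zeta=\alpha+\beta=-\frac12\log z+O(|z-1|^3)$. Here $\chi$ is a root of
$$\Phi(\chi)=\phi^{-1}\chi^2-3\sqrt5\chi(1-\chi)+\phi(1-\chi)^2,$$
that is, $\chi/(1-\chi)=\phi(3\sqrt5\pm\sqrt{41})/2$. The cubic terms give
$$\Phi'(\chi)\chi_1=-\chi(1-\chi)\big(c_+\chi+c_-(1-\chi)\big)<0.$$
On $|z|=1$ we have $\log|\lambda|=-2\chi_1|\zeta|^2+O(|\zeta|^3)$. Thus the larger root $\chi$ gives an eigenvalue $\lambda_3$ outside the circle, and the smaller one gives $\lambda_2$ inside. By continuity the count holds on the whole arc $z\neq1$. The derivatives $\lambda'(1)=1-\chi$ are distinct.

Finally, normalize $\dot X=1$. By the first two equations of~\eqref{bulk}, $\omega$ and $\dot Y$ are analytic on each branch. At $z=1$ we get $\omega=0$ and
$$\dot Y=-\frac{\phi^{-1}\chi+\phi(1-\chi)}{\phi^2\chi-\phi^{-2}(1-\chi)}.$$
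This gives $y_3=-0.298\ldots$ and $y_2=-6.70\ldots$.
\end{proof}

We will use two standard facts about recurrences whose matrices depend analytically on $z$ and converge exponentially as $j\to+\infty$ or $j\to-\infty$; compare~\cite{BL}. Both hold locally uniformly in $z$.
\begin{itemize}
\item[(a)] For each analytic eigenpair $(\lambda,\mathbf e)$ of the limit with $\lambda\neq0$, there is, for large $|j|$, an analytic solution $\lambda^j(\mathbf e+O(\varrho^{|j|}))$ with $\varrho<1$. Indeed, for generic $\varrho$ near $1$, the constant-coefficient equation for the error has a bounded analytic right inverse on the sequences $O(\varrho^{|j|})$, and the remaining term is a contraction for large $|j|$.
\item[(b)] If the limit has a simple, strictly dominant eigenvalue $\lambda$, then the product of the first $j$ matrices, divided by $\lambda^j$, converges exponentially. Indeed, these products are bounded, as the factors are summable perturbations of a matrix with convergent powers, and variation of constants gives the claim.
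\end{itemize}

\begin{Proposition}\label{prop:res}
For every $\delta>0$ there is $c_1\in(0,\delta)$ with the following property. For all large $m$ and $T=\lceil2^{c_1m}\rceil$, there is $r\in[1+1/T,1+2/T]$ such that
$$\|(\calL_0+z\calL_1)^{-1}\|\leq2^{\delta m}\qquad\text{for }|z|=r.$$
\end{Proposition}

\begin{proof}
We may assume that $\delta$ is small. By a Neumann series we may then replace the coefficients by those of the flat wall profile for $j\leq J$, and by those of the central profile for $j>J$, since this is an exponentially small change. The system splits into an even and an odd part, each posed on one half. We treat them together.

(i) \emph{Reduction to a determinant.} The central step and the steps $i<i_0$ give $4i_0+2$ equations. At $z=1$ their matrix with respect to the $4i_0$ unknowns on the links $i<i_0$ is injective, because a null vector extended by zero would contradict Proposition~\ref{prop:nondeg}. Choose a maximal minor $\Delta_0(z)$ with $\Delta_0(1)\neq0$ and eliminate these unknowns. This polynomial does not depend on $m$, so $|\Delta_0|\geq T^{-K}$ on the annulus $\Omega=\{1+1/T\leq|z|\leq1+2/T\}$. At the cost of a factor $T^K$ we are left with
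$$\xi_j=\Pi_j(z)\xi_{j-1}+\text{source},\qquad1\leq j\leq m'=m-1-i_0,$$
and two conditions at each end. The homogeneous wall conditions say that $\xi_0$ lies in the span of $\mathbf u_1=(1,0,1,0)$ and $\mathbf u_2=(0,1,0,1)$. The others prescribe $\ell(z)\xi_{m'}$, where $\ell$ is a fixed $2\times4$ polynomial matrix. Put
$$E(z)=\det\big(\ell\,\Pi_{m'}\cdots\Pi_1[\mathbf u_1,\mathbf u_2]\big).$$

Let $\mathbf u_1(j),\mathbf u_2(j)$ be the homogeneous solutions starting from $\mathbf u_1,\mathbf u_2$. Take a unit source $\mathbf f$ on link $j_1$ and a coordinate functional $\mathbf g$ on link $j_2$. By Cramer's rule, $\pm E\,\mathbf g(\xi_{j_2})$ is obtained as follows. Transport $\mathbf u_1\wedge\mathbf u_2$ along the chain, wedge with $\mathbf f$ at $j_1$, contract with $\mathbf g$ at $j_2$, and apply $\bigwedge^2\ell$ at the end. (For $j_1=j_2$ the wedge comes first.) Data in the end conditions are treated in the same way. This involves three consecutive products of the matrices $\bigwedge^l\Pi_j$, with $l\in\{1,2,3\}$.

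By Proposition~\ref{prop:bulk}, on the unit circle each of these $\bigwedge^l\Pi$ has spectral radius at most $|\lambda_3\lambda_4|$. All but a bounded number of the $\Pi_j$ lie within any prescribed distance of $\Pi$. So, uniformly near the circle, a product of $j$ consecutive factors has norm at most $K_\delta(2^{\delta/2}|\lambda_3\lambda_4|)^j$. It therefore suffices to find $r$ with
\begin{equation}\label{goal}
|E(z)|\geq T^{-K}|\lambda_3\lambda_4|^{m'}\qquad\text{for }|z|=r,
\end{equation}
where $K$ does not depend on $c_1$, and then to take $c_1$ small.

(ii) \emph{The determinant near $z=1$.} Fact (a) gives a basis of solutions for each of the two profiles. Split the product defining $E$ at $J$ and expand it in these bases. On a small disc $\mathcal D$ about $1$, the Cauchy--Binet formula gives, with $\kappa=\lambda_2/\lambda_3$ and some $c_2>0$,
\begin{equation}\label{Enear}
E/(\lambda_3\lambda_4)^{m'}=F_3+F_2\kappa^{m'}+O\big(2^{-c_2m}(1+|\kappa|^{m'})\big).
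\end{equation}
The functions $F_2,F_3$ are analytic and independent of $m$, and $F_3$ is a product of two minors. The first is that of the coordinates $3,4$ of $\mathbf u_1(j),\mathbf u_2(j)$ in the wall basis. The second is the determinant of $\ell$ on the solutions $3,4$ of the central basis. We claim that $F_3\not\equiv0$.

At $z=1$, any combination of the central solutions $3,4$ tends to a multiple of $\mathbf e_3(1)$ as $i\to\infty$. Since $|y_3|<0.3$, Proposition~\ref{prop:nondeg} shows that the second minor is nonzero there.

Suppose that the first minor vanishes identically. For each $z\neq1$ on the unit circle near $1$ we then have a solution with $\|\xi_0\|=1$ that satisfies the wall conditions and is a combination of the wall solutions $1,2$. These solutions are bounded uniformly in $j$ and $z$. Preservation of the sum gives $\delta a_j-\delta b_j=(1-z)\sum_{l<j}\delta b_l$. Since $a_j=b_j\leq2^{-j}$, it follows that $\sum_lb_l\dot b_l=0$. Let $z\to1$ along a subsequence on which $\xi_0$ converges. The limit solution is nonzero and satisfies the same identity. It is constant in $j$, because the flat step is homogeneous in the real and in the imaginary parts separately, so that $\Pi_j(1)$ fixes $\mathbf u_1$ and $\mathbf u_2$. Being a combination of the solutions $1,2$, it is a multiple of $\mathbf e_2(1)$. Hence $\dot b_l$ is a nonzero constant, which contradicts the identity. This proves the claim.

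(iii) \emph{The choice of $r$.} Shrink $\mathcal D$ so that $|\kappa'/\kappa|$ is bounded below on it, and so that $F_2/F_3$ is either identically zero or equal to $(z-1)^l$, $l\in\mathbb Z$, times a nonvanishing analytic function. Let $F_3$ have no zeros there other than $1$, and let $\mathcal D'$ be the concentric disc with a quarter of the radius. Put $\Psi=1+(F_2/F_3)\kappa^{m'}$.

Suppose that $z\in\Omega\cap\mathcal D'$ and $|\Psi(z)|\leq1/2$. If $l\neq0$, then $m|z-1|$ exceeds any fixed constant once $m$ is large. Otherwise $|\kappa|^{m'}\asymp1$, while $|F_2/F_3|$ tends to $0$ or $\infty$. So in all cases
$$|\Psi'(z)|\geq\tfrac12\big|m'\kappa'/\kappa+l/(z-1)+O(1)\big|\geq1.$$
Within distance $1/(2T)$ of any point of $\Omega\cap\mathcal D'$ we have $|\kappa|^{m'}\leq K$, since $|\kappa|\leq1$ on the unit circle. Cauchy's estimate gives $|\Psi''|\leq T^K$ within distance $1/(4T)$ of $z$. Take a large constant $K_1\geq4$. By Rouch\'e's theorem, $|\Psi(z)|\leq T^{-K_1}$ implies that $\Psi$ has a zero within $2T^{-K_1}$ of $z$.

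The function $F_3+F_2\kappa^{m'}$ is bounded by $2^{Km}$ on $\mathcal D$. It is bounded away from zero at a fixed point $z\neq1$ of the unit circle close to $1$. By Jensen's formula it has $O(m)$ zeros in the disc of half the radius. Choose $r$ at distance at least $T^{-3}$ from the moduli of all these zeros, for both parities. Then $|F_3\Psi|\geq T^{-K}$ on the part of $|z|=r$ in $\mathcal D'$. For small $c_1$ this dominates the error in~\eqref{Enear}, and~\eqref{goal} holds there.

(iv) \emph{The rest of the circle.} On a connected neighbourhood of the arc $|z|=1$, $z\neq1$, the number $\lambda_3\lambda_4$ is a simple dominant eigenvalue of $\bigwedge^2\Pi$. Apply (b) to the wall part of the product and to the transpose of the central part. We get $E/(\lambda_3\lambda_4)^{m'}=F+O(2^{-c_3m})$ on compact subsets, with $F$ analytic and $c_3>0$ depending on the subset. By~\eqref{Enear}, $F=F_3$ on the unit circle near $1$. So $F\not\equiv0$, and $F$ has finitely many zeros near the compact part of the arc outside $\mathcal D'$. Thus $|F|\geq T^{-K}$ on $\Omega\setminus\mathcal D'$, and~\eqref{goal} holds there for small $c_1$.
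\end{proof}

\section{Slow convergence of the Eberlein method}\label{sec:main}

\begin{Theorem}\label{main}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\geq n_0$, and let the pivot ordering be weakly equivalent to the row-cyclic one. Then there is a symmetric matrix $A\in\C^{n\times n}$ of rank one, with $A^2=0$ and $\|A\|_F=1$, whose iterates under the complex Eberlein method satisfy, for $0\leq k\leq2^{cn}N$,
\begin{itemize}
\item[(i)] $\|A^{(k)}\|_F\geq1-2^{-cn}$;
\item[(ii)] $\|C(A^{(k)})\|_F\geq\sqrt2\,(1-2^{-cn})^2$;
\item[(iii)] some diagonal element of $A^{(k)}$ has modulus at least $1/5$.
\end{itemize}
Nevertheless, $A^{(k)}\to0$ as $k\to\infty$.
\end{Theorem}

\begin{proof}
Let $n=2m$, and take $T$ and $r$ from Proposition~\ref{prop:res} with $\delta=c_0/8$. The real matrices
$$\calG(t)=\frac1{2\pi\imath}\oint_{|z|=r}z^{t-1}(\calL_0+z\calL_1)^{-1}\,dz,\qquad t\in\mathbb Z,$$
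satisfy $\|\calG(t)\|\leq2^{\delta m}r^t$. The matrix $\calL_0\calG(t)+\calL_1\calG(t+1)$ is the identity for $t=0$ and zero otherwise.

For large $m$ we have $T\geq N$. The first $T$ steps of the method then form a connected part of the graph from Section~\ref{sec:strategies}. Along an arrow $t$ increases by $0$ or $1$. So, after a translation, these steps have times in $[0,T-1]$.

Consider arrays $\xi=(\xi(0),\ldots,\xi(T))$ of norm at most $2^{-c_0m/2}$. For each of the first $T$ steps define $\vartheta$ by~\eqref{theta}. Here $M$ and $s$ are computed from the inputs that the array assigns to the step, and $W$ is the sum of the moduli on the $n$ arrows that are current just before it. For all other steps put $\vartheta=1$. We have $W\geq1/2$, because of the links at the walls. At position $j$ we have $(M^2-|s|^2)/M\leq H^2/M\leq K\phi^{4j-6m}$. Hence $|1-\vartheta|\leq K\phi^{-2m}$, and~\eqref{lin} gives $\|\mathcal N(t)\|\leq K2^{-c_0m}$. The map
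\begin{equation}\label{fix}
\xi\mapsto\xi',\qquad\xi'(t)=\sum_{\tau=0}^{T-1}\calG(t-\tau)\,\mathcal N(\tau),
\end{equation}
is continuous, and $\|\xi'(t)\|\leq KT2^{\delta m}2^{-c_0m}\leq2^{-c_0m/2}$ for $0\leq t\leq T$. By Brouwer's theorem it has a fixed point. The fixed point solves~\eqref{chain} exactly for $0\leq t<T$, and all its imaginary parts are positive.

Let $w_1,\ldots,w_n$ be the values on the arrows that are current before the first step. Choose any square roots $x_j$ and set $A=-\imath xx^T$. By Proposition~\ref{prop:step} and induction, the first $T$ steps of the method on $A$ reproduce the array.

Next we show that $A$ is nilpotent. Formula~\eqref{fix} extends the fixed point to $t<0$, where it solves the homogeneous linearized equations. Since $r>1$, it tends to zero as $t\to-\infty$. The quantity~\eqref{trace} vanishes on the glued profile and is conserved by these equations, so $\Theta(0)=0$. The steps with $t\geq0$ that precede the start of the method have $t<T$, so they preserve the sum as well. Therefore $x^Tx=\sum_jw_j=0$, and $A^2=0$.

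For $k\leq T$, the diagonal of $A^{(k)}$ consists, up to the factor $-\imath$, of one value from each link. Since $\sum_j|U_j^*-V_j^*|\leq Km\phi^{-2m}$, we obtain
$$\|A^{(k)}\|_F=W^*\big(1+O(2^{-c_0m/2})\big),\qquad W^*=2\sum_j|V_j^*|\in[2,4+o(1)].$$
The value on a wall link has modulus $1+o(1)$. The method commutes with multiplication by positive scalars, so we may normalize $\|A\|_F=1$. For a sufficiently small $c$ and large $n$ we have $2^{cn}N\leq T$, and (i) and (iii) follow.

If $n$ is odd, delete the pairs containing $n$ from the ordering. The remaining ordering is weakly equivalent to the row-cyclic one of order $n-1$. Take the matrix constructed for it and append a zero row and a zero column. The additional steps have $b_{pn}=\tilde c_{pn}=0$ and change nothing. After decreasing $c$, assertions (i) and (iii) hold in this case too.

Every iterate has rank one and square zero, so it is unitarily similar to $\|A^{(k)}\|_F\,e_1e_2^T$. Hence $\|C(A^{(k)})\|_F=\sqrt2\|A^{(k)}\|_F^2$, which gives (ii). By~\cite[Theorem~4.4(ii)]{BP}, $C(A^{(k)})\to0$ for every starting matrix under every generalized serial strategy. Thus $A^{(k)}\to0$.
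\end{proof}

So any worst-case bound on the number of sweeps needed to reach $\|C(A^{(k)})\|_F\leq\|A\|_F^2$ under these strategies is at least exponential in $n$. The example does not exploit ties. For even $n$, each of the first $T$ steps has $b_{pp}\neq b_{qq}$ and $\tilde c_{pq}\neq0$, so these steps depend continuously on the starting matrix. The same stagnation therefore occurs on an open subset of $\C^{n\times n}$, and in particular for some matrices whose eigenvalues have distinct real parts. We have not estimated the size of this set or the constant $c$, and the theorem makes no claim about floating-point arithmetic or about the real variant of the method.

\end{document}
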